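**Article**

Claude

*Autonomous unpublished manuscript*

# One Spare Bit Is Necessary and Sufficient for Zero Error Training of Single Hidden Layer Networks in Floating-Point Arithmetic

**Abstract:** One hidden layer fits any $N$ floating-point samples if the network is evaluated in exact arithmetic. This article asks how much error is unavoidable when the network is evaluated in the floating-point format of its own data, with sums taken from left to right. The answer is exactly one step between adjacent floats. Away from underflow and overflow, one hidden layer in precision $p$ reproduces, bit for bit, any labels with $p-1$ significant bits, of mixed signs and magnitudes, in any input dimension. The last bit cannot be guaranteed at any width for any nondecreasing activation function. The construction is non-iterative and covers ReLU, Heaviside, sigmoid, tanh and even the identity. Its width is independent of the dimension and is linear in $N$ up to a doubly exponential limit.

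**Keywords:** algebraic training; single hidden layer; floating points; rounding; least upper bound

## 1. Introduction

Kacur [1] derived a zero-error training method for single hidden layer feed forward networks (SLFN) from the observation that floating-point samples lie on a grid. The method uses $N-1$ hidden neurons. Its data are floating-point numbers, but its proof uses exact arithmetic. The experiments in [1] show the difference: small residual errors appear in most settings, and the computation overflows in 60 dimensions.

This raises the question of how much of the error belongs to the method and how much to the architecture. *What is the least upper bound on the training error of an SLFN that is executed in the same format as its data?*

The bound is determined here. Every label whose last significand bit is zero can be produced exactly. Every other label can be missed by just one float, and this cannot be improved in general.

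The main difficulty is that the output neuron has a single running sum. This sum must hold the digits already written while also serving as the only work space for computing the next digit. One spare bit turns out to be enough to repair all the damage done to the stored digits.

## 2. Related Work

### 2.1. Representation Theorems in Exact Arithmetic

The least upper bound of $N-1$ signum neurons was proved in [2]. A bound of $N$ neurons for a broad class of bounded activation functions was given in [3]. In [1], all hidden neurons share a weight vector determined by the data format. These proofs do not account for rounding.

### 2.2. Representation Theorems in Floating-Point Arithmetic

In [4], finite data sets were memorized under floating-point operations by step networks with two hidden layers and by ReLU networks with three. In [5,6], three hidden layers were shown to suffice for general activation functions, essentially whenever single neurons distinguish the inputs. Definition 1 below is a quantitative version of that condition.

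The closest work is [7]. It shows that ReLU networks need exactly two hidden layers to represent all floating-point functions, and that one can suffice on a smaller domain and/or codomain. Thus, the failure of one ReLU layer is already known. Theorem 2 below only serves to place a failure inside the hypotheses of Theorem 1. The contribution here is Theorem 1: the matching upper bound on the error, with an explicit width and for general activation functions. This comparison rests on the published abstract of [7], which does not specify its restricted sets.

### 2.3. Computing with Rounding Errors

Rounding was used as a source of nonlinearity in [8,9], and the identity activation is covered in [6]. Rounding a number by adding and subtracting a large constant is classical [10]. Evaluating the larger subtree first, as in Lemma 3, is a standard idea from register allocation [11].

## 3. Construction Method and the Least Upper Bound on the Error

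Consider an IEEE-style binary format with $p\ge 8$ significand bits, including the leading bit. Let $\omega$ be its smallest positive number and $\Omega$ its largest power of two. Rounding to nearest with ties to even is denoted by $\mathrm{fl}$. A float is *even* if its last significand bit is zero. In particular, zero is even.

A neuron with inputs $z_1,\dots,z_n$, float weights $w_k$ and float bias $b$ computes

$$a_0=0,\qquad a_k=\mathrm{fl}\big(a_{k-1}+\mathrm{fl}(w_kz_k)\big),\qquad a=\mathrm{fl}(a_n+b). \tag{1}$$

A hidden neuron returns $f(a)$, where $f$ maps floats to floats. The output neuron returns $a$. This is the left-to-right model of [6].

**Definition 1.** *The function $f$ separates a sample set $X$ with $r$ bits if both conditions below hold:*

- *$f(b_0)=1$ for some float $b_0$.*
- *For any distinct $x,x'\in X$, some hidden neuron $h$ has $h(x)\ne h(x')$, and all its values on $X$ are multiples of $2^{-r}$ in $[-1,1]$.*

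The usual activation functions are checked in Section 4.1.

**Theorem 1.** *Let $f$ separate $N$ samples $x_1,\dots,x_N$ of any dimension $D$ with $r\ge p$ bits. Let every label $y_i$ be a float that is zero or satisfies*

$$2^{4p+r}\omega\le |y_i|\le 2^{-p-1}\Omega. \tag{2}$$

*Then there is an SLFN, evaluated as in (1), whose output at $x_i$ equals $y_i$ if $y_i$ is even, and is a float adjacent to $y_i$ otherwise.*

*If $N\le 2^{2^{p-2}}$, the network has at most $C\ell(p^2+r)N$ hidden neurons. Here $C$ is an absolute constant, $\ell=p+\log_2(y_{\max}/y_{\min})$, and $y_{\max},y_{\min}$ are the extreme nonzero magnitudes of the labels.*

If all labels vanish, no hidden neuron is needed.

**Theorem 2.** *If $\omega\le 2^{-p-6}$, there are 32 samples in $[-1,1]^2$, with float labels of magnitude in $(1/4,1]$, that no SLFN with a nondecreasing activation function fits exactly, whatever its width.*

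### 3.1. Constructional Proof: Preliminaries

The exponent range is treated as unbounded until Section 3.6. The following facts are justified in Appendix A. In them, $s$ is a float and $e$ is a power of two.

- **(F1)** $\mathrm{fl}$ is nondecreasing and odd, and $|\mathrm{fl}(s+c)-s|\le 2|c|$.
- **(F2)** Multiples of $e$ of magnitude at most $2^pe$ are floats. Floats of magnitude at least $2^{p-1}e$ are multiples of $e$. Between these two magnitudes, ties go to multiples of $2e$. The first two statements hold for even floats with $p-1$ in place of $p$.
- **(F3)** If $|c|\le 2^{-p-1}|s|$, then $\mathrm{fl}(s+c)=s$. In this case $s$ is said to *absorb* $c$.
- **(F4)** If $s$ is a multiple of $4e$, then $\mathrm{fl}(s\pm e)\in\{s,s\pm e\}$.

A *program* is a list of terms added in order by the output neuron. A term is either a float constant or a product $vh(x)$, where $|v|$ is a power of two and $h$ is a neuron from Definition 1. Each term costs one hidden neuron, since a constant is supplied by a neuron with zero weights and bias $b_0$.

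The running sum at a sample is its *state*. By (F1), a program acts on the state of each sample as a nondecreasing map. Negating all terms mirrors this map about zero.

The labels will be written one binary digit at a time, starting with the most significant. For the current digit $\delta$, a power of two, put

$$B=2^p\delta,\qquad E_\delta=\{\text{even floats that are multiples of }\delta\}.$$

### 3.2. Cascades

Adding and then subtracting a constant need not restore a state. It does restore even states when the constant is a suitable power of two and is subtracted in halves.

Let $e$ be a signed power of two with $2^{-p-1}\delta\le|e|\le B/2$. Define

$$R(e)=(-e/2,\,-e/4,\,\dots,\,-e_*,\,-e_*),\qquad K(e)=(e,\,R(e)), \tag{3}$$

where the halving stops at $|e_*|=2^{-p-2}\delta$. The *cascade* $K(e)$ has $O(p)$ terms, whose exact sum is zero.

**Lemma 1.** *Let $s$ be an even float with $s=0$ or $|s|\ge\delta/2$. Suppose that $s$ is a multiple of a power of two $\varepsilon$ with $|e|\le2^{p-1}\varepsilon$. Then:*

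*(a) Either $s+e$ is a float, or $\mathrm{fl}(s+e)=s$ and $|s|\ge2^p|e|$.*

*(b) $R(e)$ maps $\mathrm{fl}(s+e)$ to $s$. Hence $K(e)$ fixes $s$.*

**Proof.** For $s=0$ all operations are exact. Otherwise, let $q\ge\varepsilon$ be the largest power of two of which $s$ is a multiple. Since $s$ is even, $|s|<2^{p-1}q$.

If $|e|\ge q$, then $s+e$ is a multiple of $q$ of magnitude at most $2^pq$, so it is a float.

If $|e|<q$ and $s+e$ is not a float, then $|s+e|\ge(2^p+1)|e|$. Every number from $s$ to $s+2e$ then has magnitude at least $2^p|e|$. The neighbor of $s$ in the direction of $e$ is therefore at distance at least $2|e|$. A tie goes to the even float $s$, which proves (a).

For (b), apply (a) to $e_j=2^{-j}e$. As long as $s+e_j$ is a float, the next state is $\mathrm{fl}(s+e_{j+1})$. When this first fails, the state is $s$, which absorbs all remaining terms. It fails at $e_*$ at the latest, because $s$ absorbs $\pm e_*$. □

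### 3.3. Lifting a Small Mark

The next programs remove small negative errors and enlarge a positive mark to a full digit:

$$L_\delta=\big(\delta/4,\ K(-B/2),\ \delta/4,\ K(B/2)\big),\qquad L^0_\delta=\big(2^{-p-2}\delta,\ L_\delta\big). \tag{4}$$

**Lemma 2.**

*(a) For $s\in E_\delta$, the program $L_\delta$ maps every float in $[s-\delta/2,s]$ to $s$.*

*(b) Let $g\in[0,B/4)$ be a multiple of $\delta$. If a float $t\le g+\delta$ satisfies $\mathrm{fl}(t+\delta/4)>g+\delta/4$, then $L_\delta$ maps $t$ to $g+\delta$.*

*(c) $L^0_\delta$ fixes each element of $E_\delta$. It maps the floats in $[-\delta/2,0]$ to $0$ and those in $[2^{-2p-1}\delta,\delta]$ to $\delta$.*

**Proof.** First, either cascade $K(\pm B/2)$ maps any float $t'$ within $\delta/4$ of $s\in E_\delta$ to $s$. For $t'=s$ this is Lemma 1. Otherwise $t'$ is not a multiple of $\delta/2$, so $|t'|<B/4$. Then $t'\pm B/2$ has magnitude in $(B/4,3B/4)$ and rounds to $s\pm B/2$ by (F2). Lemma 1(b) returns it to $s$.

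(a) By (F1) and (F4), each term $\delta/4$ leaves the state within $\delta/4$ of $s$. The following cascade returns it to $s$.

(b) By (a) and monotonicity, the result is at most $g+\delta$.

For the lower bound, $g+\delta/4-B/2$ is the midpoint of two consecutive floats. The term $-B/2$ therefore gives at least $g+\delta/2-B/2$. From this value, the next term gives $g+\delta/2-B/4$. The remainder $R(-B/4)$ gives $g+\delta/2$, by Lemma 1 with $\varepsilon=\delta/2$. The second term $\delta/4$ gives the float $g+3\delta/4$. Adding $B/2$ rounds to $g+\delta+B/2$, and $R(B/2)$ gives $g+\delta$.

(c) Put $\eta=2^{-p-2}\delta$. Nonzero elements of $E_\delta$ absorb $\eta$, and (a) applies to them.

The gap above $\delta/4$ is $2\eta$, so $\mathrm{fl}(\eta+\delta/4)=\delta/4$. A state in $[-\delta/2,0]$ is thus within $\delta/4$ of zero after two terms, and it ends at zero.

The gap above $\eta$ is $2^{-2p-1}\delta$. A state in $[2^{-2p-1}\delta,\delta]$ therefore lies in $(\eta,\delta]$ after the first term, and (b) applies with $g=0$. □

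### 3.4. Marking an Arbitrary Subset

This is the only step in which the inputs are read.

**Lemma 3.** *Suppose the samples in a set $Z$ have state $0$ and all other states have magnitude at least $\delta$. For any $P\subseteq Z$, some program moves $P$ to the state $\mu=2^{-2p-1}\delta$ and leaves all other samples where they were. If $|Z|\le2^{2^{p-2}}$, it has $O(r|Z|)$ terms.*

**Proof.** Every term below has magnitude at most $2^{p-1}\mu$, so the samples outside $Z$ absorb it. Call the state $j\mu$ *position $j$*, for $0\le j\le2^{p-1}$.

*Conditional steps.* A *test* is a condition $\kappa(h(x)-\theta)>0$, where $\kappa=\pm1$ and $\theta$ is a value of the separating neuron $h$. The always true test, with $h=1$, $\theta=0$ and $\kappa=1$, is also allowed. Put

$$v=2^{-p-1}\mu,\qquad \gamma=2^{-r}v,\qquad \nu=2^{-p}v\ge\gamma .$$

Add the terms $\kappa vh(x)$ and $-\kappa v\theta$. A zero state becomes at least $\gamma$ if the test holds, and at most $0$ otherwise.

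Next, for $e=2\gamma,4\gamma,\dots,\nu$, add the pair

$$\big(-(2^p-1)e,\ (2^p-1)e\big).$$

There are no such pairs when $\gamma=\nu$. Each pair fixes $0$. It maps $e/2$ to $e$, because its first sum is a tie that rounds to $-(2^p-2)e$. By monotonicity, a state that began at zero is now at least $\nu$ if the test holds, and at most $0$ otherwise. The magnitudes of all these terms total at most $6v$, so by (F1) this state has magnitude at most $12v\le\mu/2$.

Nonzero multiples of $\mu$ absorb each of these terms. Now apply $L^0_\mu$. Since $\nu=2^{-2p-1}\mu$, Lemma 2(c) shows that the samples at zero which satisfy the test move to $\mu$. All other samples with states in $E_\mu$ stay.

Surrounding this program by the exact shifts $-j\mu$ and $j\mu$ makes it act at position $j$. Negating the inner program makes it move samples down instead of up. Each such *step* has $O(r)$ terms.

*Recursion.* For nonempty $Y\subseteq Z$, put $k(Y)=1+\lfloor\log_2|Y|\rfloor$. A program $Q(Y)$ is constructed with the following property. Suppose $Y$ is at position $0$ and positions $1,\dots,k(Y)$ are empty. Then:

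- every sample at position $0$ ends at position $0$ or $1$;
- a sample of $Y$ ends at position $1$ exactly when it belongs to $P$;
- samples at other positions stay.

For $Y=\{x\}$, use one unconditional step from $0$ to $1$ if $x\in P$, and no step otherwise.

For larger $Y$, take a separating neuron that is not constant on $Y$, and two consecutive values $\theta<\theta'$ that it takes there. The tests $h>\theta$ and $h<\theta'$ split $Y$ into two parts. Name them $Y_1,Y_2$ so that $|Y_1|\le|Y_2|$, and proceed as follows.

1. Run $Q(Y_2)$.
2. Step from $1$ to $0$ using the test for $Y_1$.
3. Move position $1$ to position $k(Y_1)+1$ by unconditional steps.
4. Run $Q(Y_1)$.
5. Step from $1$ to $0$ using the test for $Y_2$.
6. Move position $k(Y_1)+1$ back to position $1$.

There is room for this because $k(Y_1)+1\le k(Y)$. Among the samples of $Y$, item 3 sets aside exactly $P\cap Y_2$, and item 5 leaves exactly $P\cap Y_1$ at position $1$. Thus $Q(Y)$ has the required property, and $Q(Z)$ is the desired program.

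With $n=|Y|$ and $a=|Y_1|\le n/2$, the number of steps satisfies

$$c(1)\le1,\qquad c(n)\le c(n-a)+c(a)+4+2\log_2a .$$

Induction gives $c(n)\le7n-6-2\log_2n$. The bound on $|Z|$ ensures that enough positions exist.

*Larger sets.* Three positions suffice for any $Z$. For each $x\in P$, move position $0$ to position $1$. For every $x'\ne x$ in $Z$, step from $1$ to $0$ using a test that holds at $x'$ and fails at $x$. Only $x$ remains at position $1$, and it is moved to position $2$. At the end, move position $2$ to position $1$. □

### 3.5. Writing One Digit

To apply Lemma 3 to samples with a nonzero state $g$, that state must be shifted to zero and back. The shift corrupts some large negative states. However, the error is at most one float, and its direction is the same for all affected states between two consecutive powers of two. This makes it repairable.

**Lemma 4.** *Suppose all states lie in $E_\delta$. Let $g\in[0,B/2)$ be a multiple of $2\delta$, let $Z$ be the set of samples with state $g$, and let $P\subseteq Z$. One use of Lemma 3 and $O(p^2)$ constants move $P$ to $g+\delta$ and leave all other samples where they were.*

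**Proof.** For $g=0$, use Lemma 3 followed by $L^0_\delta$.

For $g>0$, let $d$ be the gap above $g$. Then

$$2^{p-1}d\le g\le 2^pd-2\delta,\qquad 2^{2-p}\delta\le d\le\delta/2 .$$

Put $\eta=2^{-p-1}d$. The program has four stages.

**Stage 1: shift, mark and return.** Apply

$$\big(d,\ -(g+d),\ \text{the program of Lemma 3},\ \eta,\ d/2,\ g\big). \tag{5}$$

The first two terms take $Z$ exactly to zero. The cases below show that every other state then has magnitude at least $\delta$. Hence Lemma 3 applies, and those states also absorb $\eta$.

A sample of $Z\setminus P$ passes through $0,\eta,d/2,g$, the last two additions being ties.

For a sample of $P$, the mark $\mu$ is at least the gap $2^{-2p}d$ above $\eta$, and $\mu,\eta\le d/4$. Its state therefore lies next in $(\eta,d/2]$, then in $(d/2,d]$, and ends at $g+d$.

Consider any other initial state $s$, and put $\lambda=s-g$.

*Case A: both $\lambda$ and $s+d$ are floats.* After two terms the state is $\lambda$, a nonzero multiple of $\delta$. By (F4), the term $d/2$ leaves it in $[\lambda,\lambda+d/2]$. It ends in $[s,\mathrm{fl}(s+d/2)]$.

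*Case B: $\lambda$ is a float and $s+d$ is not.* By Lemma 1(a), the first term has no effect and $|s|\ge2^pd$. In particular, $\lambda<0$ or $\lambda\ge2\delta$.

Moreover, $\lambda$ is a multiple of $4d$. This is immediate if $d\le\delta/4$. If $d=\delta/2$, the even float $s$ has magnitude at least $B/2$, so it is a multiple of $2\delta$, as is $g$.

By (F4), the state after two terms is $\lambda-d$ or $\lambda$. After the term $d/2$, it is within $d/2$ of $\lambda$. The last sum is then within $d/2$ of $s$, and it rounds to $s$ by (F3).

*Case C: $\lambda$ is not a float.* Now $|\lambda|>B$ and $|s|>B/2$, and again the first term has no effect. Beyond magnitude $B$, all floats and all midpoints between consecutive floats are multiples of $\delta$. Thus $\lambda'=\mathrm{fl}(\lambda-d)$ is a float nearest to $\lambda$. It absorbs every subsequent term except $g$, so the final state is

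$$\mathrm{fl}(s+\rho),\qquad \rho=\lambda'-\lambda .$$

If $s>0$, then $0<\lambda<s$, and $|\rho|$ is at most half of either gap adjacent to $s$. Since $s$ is even, it is restored.

If $s<0$, choose the power of two $A$ with $A/2<|s|\le A$, and put $u=2^{-p}A\ge\delta$. If $|\lambda|<A$, both gaps at $s$ equal $u$ and $|\rho|\le u/2$. Again $s$ is restored.

Otherwise $A<|\lambda|<2A$, and $\lambda'$ is the unique multiple of $2u$ nearest to $s-g-d$. Because $s$ is even, it is itself a multiple of $2u$. **Consequently, $\rho=\rho_u$ depends only on $g$ and $u$, and not on $s$.** Also $|\rho_u|\le\min(u,g)$.

Let $\sigma_u$ be the sign of $\rho_u$, taken as $+1$ if $\rho_u=0$ or if no such state exists. The final state is $s$ or $s+\sigma_uu$. In the second event, call it *displaced at scale $u$*. A displaced state lies in $(-A,-A/2)$, since a negative error at $s=-A$ rounds back to $s$. Displacement requires $|\rho_u|>u/2$, and hence $u<2g$.

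**Stage 2: make the mark even.** Apply $R(d/2)$ and then $K(d/2)$.

The marked state $g+d$ absorbs $R(d/2)$. The term $d/2$ takes it by a tie to the even float $g+2d$, which absorbs the rest. Displaced states absorb the whole stage.

Every remaining sample, including those in $Z\setminus P$, enters this stage in $[s,\mathrm{fl}(s+d/2)]$, where $s$ is its initial state. It leaves with a state $t$ satisfying

$$t=s\quad\text{if }|s|\ge B/4,\qquad s-\delta/2\le t\le s\quad\text{if }|s|<B/4. \tag{6}$$

Indeed, Lemma 1 and monotonicity give $t\le s$. If $|s|\ge B/4$, then $s$ absorbs $R(d/2)$ and is fixed by $K(d/2)$, so also $t\ge s$. If $|s|<B/4$, then $s'=s-\delta/2$ is an even float and $\mathrm{fl}(s'+d/2)\le s$. Lemma 1 for $s'$, with $\varepsilon=\delta/2$, gives $t\ge s'$.

**Stage 3: repair.** For the powers of two $u$ with $\delta\le u<2g$, in increasing order, apply $K(-\sigma_uu/2)$.

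Here $u/2\le B/4$ and $u/2<2^pd$. Lemma 1 shows that these cascades fix:

- every element of $E_\delta$, by taking $\varepsilon=\delta$;
- the lower endpoints $s-\delta/2$ in (6), by taking $\varepsilon=\delta/2$;
- the mark $g+2d$, by taking $\varepsilon=2d$.

In particular, (6) is preserved.

A state displaced at scale $u$ absorbs all earlier cascades, whose terms have magnitude at most $u/4$. The first term of its own cascade produces the tie $s+\sigma_uu/2$, which rounds to the even float $s$. The rest of that cascade is absorbed, and later cascades fix $s$. Thus (6) now holds for every sample outside $P$.

**Stage 4: lift.** Apply $L_\delta$. By Lemma 2(a), every sample outside $P$ returns to its initial state.

If $d=\delta/2$, the mark already equals $g+\delta\in E_\delta$ and stays there. Otherwise $g<B/4$, and $g+2d+\delta/4$ is a float, being a multiple of $d$ below $2^pd$. Lemma 2(b) then moves the mark to $g+\delta$.

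There are $O(p)$ cascades in total, each with $O(p)$ terms. □

### 3.6. Output Neuron Weights and Proof of Theorem 1

Replace each label that is not even by an adjacent float. The new label is even and still satisfies (2).

Process, in decreasing order, the powers of two $\delta$ that occur in the binary expansions of the $|y_i|$. There are $O(\ell)$ of them. Maintain the following invariant: before digit $\delta$ is processed, the state of $x_i$ is $y_i$ truncated toward zero to a multiple of $2\delta$. This holds initially, when all states are zero, and all such truncations are even.

If the digit $\delta$ occurs in $|y_i|$, then $|y_i|<B/2$, because $y_i$ is even. For each state $g\ge0$, apply Lemma 4 to the positively labeled samples there that need this digit, if there are any. For negative labels, use the mirrored program. All states remain in $E_\delta$, and the invariant is restored for the next digit. After the last digit, every state equals its label. The output bias is set to zero.

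For one digit there are at most $N$ uses of Lemma 4. Their sets $Z$ have total size at most $2N$, since only the zero state can be used twice. One digit therefore costs $O((p^2+r)N)$ terms, which gives the stated width.

It remains to restore the exponent range. By (2) and (F2), every digit satisfies $\delta\ge2^{3p+r+2}\omega$. All terms used for this digit are multiples of $\gamma=2^{-3p-r-2}\delta$, and hence of $\omega$. All products in the output neuron are therefore exact, and all sums round as they would without an underflow limit.

Between uses of Lemma 4, the states have magnitude at most $y_{\max}$, now taken over the even labels. During a use, the largest shift is $B/2\le2^{p-1}y_{\max}$, and every value stays below $2^{p+1}y_{\max}\le\Omega$. Thus no overflow occurs. □

### 3.7. Proof of Theorem 2

Put $u=2^{-p}$ and $t_j=j\,2^{-p-6}$ for $j=0,\dots,7$. Take the four clusters

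$$\{(1,t_j)\},\qquad\{(-1,t_j)\},\qquad\{(t_j,1)\},\qquad\{(t_j,-1)\}.$$

Within each cluster, assign the eight labels

$$\pm1,\qquad\pm(1-u),\qquad\pm\tfrac12,\qquad\pm\tfrac12(1-u). \tag{7}$$

Suppose an SLFN fits these data. All terms of its output sum are then finite. Regard its output bias as one more term.

*Each term attains its largest magnitude on a whole cluster, where it is constant.* For a hidden neuron, put $W=\max(|w_1|,|w_2|)$. Products with $t_j$ round to magnitude at most $2^{-p-2}W$, so $\pm W$ absorb them. The weighted sum before the bias is therefore identically $W$ on one cluster and identically $-W$ on the opposite cluster. By monotonicity, it lies in $[-W,W]$ on all samples. The output term is a monotone function of this sum, which proves the claim.

*One addition must produce all eight labels.* Every gap adjacent to a label is at least $u/2$. By (F1), a term of magnitude below $u/4$ cannot turn a different float into a label. Some term must therefore reach magnitude $u/4$, and after the last such term all states already equal their labels.

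On one cluster, this term is a constant $c$ with $|c|\ge u/4$. Hence all of (7) lies in the image of the map $s\mapsto\mathrm{fl}(s+c)$ on floats. By symmetry, assume $c>0$.

*No addition does so.* Suppose that $c\ge u/2$, $\mathrm{fl}(s+c)=-1+u$ and $\mathrm{fl}(s'+c)=-1$. The float $-1+u$ is not even, so $s+c<-1+3u/2$. It follows that $s\le-1$, and then $s'\le s-2u$. Since $s'+c\ge-1-u$, also $s+c\ge-1+u$. Both $s$ and $-1$ are multiples of $2u$, so

$$c\bmod 2u\in[u,\,3u/2). \tag{8}$$

The same argument at half the scale needs only $c\ge u/4$. It gives $c\bmod u\in[u/2,3u/4)$. In particular $c\ge u/2$, so (8) applies and gives $c\bmod u\in[0,u/2)$. This is a contradiction. □

### 3.8. Comments and Extensions

**Remark 1.** For $M$ outputs, use $M$ separate blocks of hidden neurons. Each output neuron gives zero weight to the other blocks.

**Remark 2.** At most $N-1$ distinct nonconstant hidden neurons are needed. Choose separating neurons one at a time, each refining the partition of the samples induced by the earlier ones. The hidden layer consists of copies of these and of one constant neuron.

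**Remark 3.** Labels in $[0,1]$ that are multiples of $2^{-p}$ are fitted exactly, provided (2) covers $[2^{-p},1/2]$. The numbers $y_i-1/2$ are even floats, and the output bias restores $1/2$.

## 4. Results

The results in this section are analytical. No numerical experiments are reported.

### 4.1. Supported Activation Functions and Formats

Let all input coordinates be multiples of $2^{-a}$ in $[-1,1]$, with $2^{a+11}\le\Omega$. Given two samples with $x(k)>x'(k)=\theta$, the following neurons separate them.

- **Identity:** $h(z)=z(k)$.
- **ReLU:** one of $\max(0,z(k))$ and $\max(0,-z(k))$.
- **Heaviside**, with $f(0)=0$: $h(z)=f(\mathrm{fl}(z(k)-\theta))$.
- **Correctly rounded sigmoid or tanh**, in binary32 or binary64: weight $2^{a+10}$ on coordinate $k$ and bias $-2^{a+10}\theta$. The argument of $f$ is zero or has magnitude at least $2^{10}$, so all values lie in $\{-1,0,1/2,1\}$.

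Each of these functions attains the value $1$. Definition 1 therefore holds with $r=\max(p,a)$. Table 1 gives two instances.

**Table 1.** Ranges covered by Theorem 1 in every input dimension.

| Format | Input coordinates | Nonzero label magnitudes |
|---|---|---|
| binary32 | multiples of $2^{-30}$ in $[-1,1]$ | $[2^{-23},\,2^{102}]$ |
| binary64 | zero, or any float of magnitude in $[2^{-200},1]$ | $[2^{-610},\,2^{969}]$ |

The data of Theorem 2 satisfy the conditions of either row. For all five activation functions, the least upper bound on the error in these ranges is therefore exactly one float.

### 4.2. Comparison to Similar Approaches

**Table 2.** Zero-error constructions.

| Source | Arithmetic | Activation | Hidden layers | Scope |
|---|---|---|---|---|
| [1] | exact | two broad classes | 1 | real labels |
| [4] | floating-point | step / ReLU | 2 / 3 | finite data sets |
| [5,6] | floating-point | general | 3 | all float labels |
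| [7] | floating-point | ReLU | 2 | all float functions |
| [7] | floating-point | ReLU | 1 | restricted domain and/or codomain |
| Theorem 1 | floating-point | Definition 1 | 1 | all $(p-1)$-bit labels in (2) |

## 5. Discussion

The overflow observed in [1] is not forced by the architecture. In the present construction, each hidden neuron of Section 4.1 reads one coordinate, and no weight grows with $D$.

The linear dependence on $N$ cannot be improved in general. Alternating labels on $N$ one-dimensional samples require $N-1$ Heaviside neurons under (1), because each neuron changes its value at most once. The factor $\ell(p^2+r)$ is large, however, and is not claimed to be optimal.

Condition (2) reserves both ends of the exponent range as work space. It is mild for binary64 and leaves no nonzero labels for binary16. The theorems concern the evaluation order (1), and the construction relies on that order. Nothing is claimed about generalization.

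With the identity activation, the network is a single floating-point sum of constants and scaled input coordinates. In exact arithmetic, such a sum is affine. With rounding, it represents every function on the samples whose values have $p-1$ significant bits and satisfy (2).

## 6. Conclusions

An SLFN executed in the format of its data loses at most the last bit of its labels, away from underflow and overflow. For the usual activation functions, this loss is unavoidable in the worst case. One spare bit restores zero-error training in every dimension, through an explicit construction that writes the labels digit by digit and repairs its own rounding errors.

## Appendix A

**Lemma A1.** *Facts (F1)–(F4) hold with an unbounded exponent range. Facts (F1) and (F3) also hold with gradual underflow, whenever the results are finite.*

**Proof.** Monotonicity and symmetry follow from the rounding rule. Since $s$ is a candidate when rounding $s+c$, the rounding error is at most $|c|$. This gives (F1).

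The floats in $[2^{p-1}e,2^pe]$ are exactly the multiples of $e$, and the even ones are the multiples of $2e$. This gives (F2).

Both gaps at a nonzero float $s$ are at least $2^{-p}|s|$. Equality is possible only when $|s|$ is a power of two, in which case $s$ wins the tie. This gives (F3).

For (F4), suppose $s\pm e$ is not a float. It then lies in a gap of length at least $2e$ that has $s$ as an endpoint. If the gap is longer than $2e$, then $s$ is nearest. If its length is $2e$, the tie goes to the multiple of $4e$, which is $s$. □

## References

1. Kacur, J. Algebraic Zero Error Training Method for Neural Networks Achieving Least Upper Bounds on Neurons and Layers. *Computers* **2022**, *11*, 74.
2. Huang, S.-C.; Huang, Y.-F. Bounds on the number of hidden neurons in multilayer perceptrons. *IEEE Trans. Neural Netw.* **1991**, *2*, 47–55.
3. Huang, G.-B.; Babri, H.A. Upper bounds on the number of hidden neurons in feedforward networks with arbitrary bounded nonlinear activation functions. *IEEE Trans. Neural Netw.* **1998**, *9*, 224–229.
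4. Park, Y.; Hwang, G.; Lee, W.; Park, S. Expressive power of ReLU and step networks under floating-point operations. *Neural Netw.* **2024**, *175*, 106297.
5. Hwang, G.; Park, Y.; Lee, W.; Park, S. Floating-Point Neural Networks Can Represent Almost All Floating-Point Functions. In Proceedings of ICML 2025; PMLR 267, pp. 26412–26432.
6. Park, Y.; Hwang, G.; Lee, W.; Park, S. Expressive Power of Floating-Point Neural Networks with Arbitrary Reduction Orders and Inexact Activation Implementations. *arXiv* **2026**, arXiv:2605.28704.
7. Park, S.; Park, Y.; Hwang, G. On Minimum Depth and Width of Floating-Point Neural Networks for Representing Floating-Point Functions. In Proceedings of ICML 2026.
8. Foerster, J. Nonlinear Computation in Deep Linear Networks. OpenAI Blog, 2017.
9. Murphy VII, T. GradIEEEnt Half Decent. In Proceedings of SIGBOVIK 2023.
10. Muller, J.-M.; et al. *Handbook of Floating-Point Arithmetic*, 2nd ed.; Birkhäuser: Cham, Switzerland, 2018.
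11. Sethi, R.; Ullman, J.D. The generation of optimal code for arithmetic expressions. *J. ACM* **1970**, *17*, 715–728.
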